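# A short proof of the dynamic programming principle and the Hamilton–Jacobi–Bellman characterization for recursive optimal control with an obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control problem of Wu and Yu, whose cost is the solution of a reflected backward stochastic differential equation. The filtration is Brownian, the control set is compact, the coefficients are continuous in time and Lipschitz in the other variables, and the terminal cost dominates the obstacle at the final time. We give a short proof of their theorem: the value function is deterministic, satisfies the dynamic programming principle, and is the only continuous viscosity solution of polynomial growth of the Hamilton–Jacobi–Bellman obstacle problem. The probabilistic part rests on a single one-sided inequality and needs no penalization. Uniqueness is obtained by maximizing a quotient in the doubled variables.

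**Keywords:** Reflected backward stochastic differential equation, Recursive optimal control, Dynamic programming principle, Obstacle problem, Viscosity solution.

**AMS subject classification:** 93E20, 60H10, 49L25

## 1. Introduction

Pardoux and Peng [13] proved that a backward stochastic differential equation (BSDE) with Lipschitz generator is well posed. Such equations describe the recursive utilities of Duffie and Epstein [7]; see El Karoui, Peng and Quenez [10]. For control problems whose cost is given by a BSDE, Peng [14], [17] established the dynamic programming principle and the Hamilton–Jacobi–Bellman (HJB) equation. El Karoui, Kapoudjian, Pardoux, Peng and Quenez [9] solved the reflected BSDE, in which an increasing process keeps the solution above an obstacle.

Wu and Yu [16] combined the two theories. Their main result has three parts, namely Theorems 3.11, 4.6 and 4.10 of the arXiv version. The dynamic programming principle is derived from a priori estimates that are Hölder in the obstacle, through a chain of approximation lemmas. The viscosity property is proved by penalizing the obstacle, invoking Peng's theorem for the unreflected problem, and passing to the limit. Uniqueness follows the method of Barles, Buckdahn and Pardoux [1]: an auxiliary equation for the difference of two solutions, a barrier on a short time interval, and an iteration in time.

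Later work treats more general models. Buckdahn and Li [4] study games. They prove that the value is deterministic by a Girsanov argument and that it is Lipschitz in the state, and they also use penalization. Dumitrescu, Quenez and Sulem [8] allow jumps and Borel terminal rewards. They deduce the viscosity property from a weak dynamic programming principle, which rests on path-splitting and measurability results. Liu and Wei [12] give a recent treatment with jumps.

In this paper we prove all three parts of the theorem of [16], under the same hypotheses, by means of two devices.

The first is Proposition 2.1, an estimate for reflected BSDEs that is conditional, one-sided, and linear in the obstacle. Being conditional, it allows controls to be patched along events. Being one-sided, it contains the comparison theorem. Applied to a polynomial in time and state, it gives the growth of the value function, its continuity in time, and both viscosity inequalities. We need no estimate of $Z$ or $K$, no penalized equation, no result on the unreflected control problem, and no dynamic programming at stopping times.

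The second device concerns uniqueness. We divide the doubled difference of a subsolution and a supersolution by the penalty function, instead of subtracting it. One inequality at the maximum point then covers the terminal time, the obstacle and the equation. There is no auxiliary equation, no iteration in time, and no need to follow the maximum points to a limit.

Besides basic stochastic calculus, we quote three results, all of which are also used in [16]: well-posedness and moment estimates for Lipschitz SDEs, well-posedness of reflected BSDEs, and the Crandall–Ishii lemma.

Several of the ideas are borrowed. Proposition 2.1 combines the linearization of [10] with the first contact time of [9]. Closely related estimates appear in Bouchard, Possamaï, Tan and Zhou [2, Section 3.1], and the Lipschitz dependence on the initial state is in [4, Proposition 6.1]. The backward semigroup and the use of patched controls come from Peng [17] and from [16]. The countable covering in Proposition 3.3 is a standard argument; see Bouchard and Touzi [3]. Division by a positive supersolution is classical for linear maximum principles [15]. Doubling of variables is described in [5], and it is interpreted through couplings and Lyapunov functions in [6]. Our contribution is the reduction of the whole theorem to the two devices above.

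Section 2 states the estimate for reflected BSDEs. Section 3 formulates the control problem and proves the dynamic programming principle. Section 4 proves the viscosity property and uniqueness. The Appendix contains the proof of the estimate.

## 2. A preliminary estimate for reflected BSDEs

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $(\mathcal F_t)$ be its natural filtration, augmented by the null sets. Write
$$\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t],\qquad \|\xi\|_t=(\mathbb E_t|\xi|^2)^{1/2}.$$
Let $\mathcal H^2$ be the space of predictable processes with $\mathbb E\int|Z_r|^2dr<\infty$, and $\mathcal S^2$ the space of continuous adapted processes with $\mathbb E\sup_r|Y_r|^2<\infty$. Relations between random variables hold almost surely.

By *data* on an interval $[t,s]\subset[0,T]$ we mean a triple $(\xi,f,S)$ such that

(i) $\xi\in L^2(\mathcal F_s)$, $S\in\mathcal S^2$ and $S_s\le\xi$;

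(ii) $f(\cdot,y,z)\in\mathcal H^2$ for all $(y,z)\in\mathbb R\times\mathbb R^d$, and $|f(r,y,z)-f(r,y',z')|\le L(|y-y'|+|z-z'|)$.

By [9, Theorem 5.2], there is a unique $(Y,Z,K)\in\mathcal S^2\times\mathcal H^2\times\mathcal S^2$ on $[t,s]$, with $K$ nondecreasing and $K_t=0$, such that
$$-dY_r=f(r,Y_r,Z_r)\,dr+dK_r-Z_r\,dW_r,\quad Y_s=\xi,\quad Y\ge S,\quad \int_t^s(Y_r-S_r)\,dK_r=0. \tag{2.1}$$

**Proposition 2.1.** *Let $(Y,Z,K)$ and $(Y',Z',K')$ solve (2.1) for data $(\xi,f,S)$ and $(\xi',f',S')$ on $[t,s]$. Put $\rho_r=(f-f')(r,Y'_r,Z'_r)$. Then, with $C$ depending only on $L$ and $T$,*
$$Y_t-Y'_t\le C\,\Big\|(\xi-\xi')^++\sup_{t\le r\le s}(S_r-S'_r)^++\int_t^s\rho_r^+\,dr\Big\|_t .$$

The proof is in the Appendix.

## 3. The control problem and its dynamic programming principle

Let $U\subset\mathbb R^k$ be nonempty and compact, and let $\mathcal U$ be the set of predictable $U$-valued processes. We are given functions $b(t,x,a)\in\mathbb R^n$ and $\sigma(t,x,a)\in\mathbb R^{n\times d}$, and real functions $g(t,x,y,z,a)$, $h(t,x)$ and $\Phi(x)$. Here $t\in[0,T]$, $x\in\mathbb R^n$, $y\in\mathbb R$, $z\in\mathbb R^d$ and $a\in U$. Matrices carry the Euclidean norm, and gradients are row vectors. The following assumptions hold in the rest of the paper.

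**(H1)** $b,\sigma,g,h$ are continuous in $t$.

**(H2)** $b,\sigma,g,h,\Phi$ are Lipschitz with constant $L$ in each of the other variables.

**(H3)** $h(T,\cdot)\le\Phi$.

Condition (H3) is implicit in [16], since the cost below cannot be defined for all initial data without it. By (H1) and (H2), the coefficients are jointly continuous and have linear growth. Unless stated otherwise, $C$ denotes constants depending only on the coefficients, $U$ and $T$.

For $v\in\mathcal U$ and $\zeta\in L^2(\mathcal F_t;\mathbb R^n)$, let $X=X^{t,\zeta;v}$ solve
$$dX_r=b(r,X_r,v_r)\,dr+\sigma(r,X_r,v_r)\,dW_r,\qquad X_t=\zeta .$$
Put $\operatorname{dist}_t(v,v')=\big(\mathbb E_t\int_t^T|v_r-v'_r|^2dr\big)^{1/2}$. We use the conditional forms of two standard estimates, which follow from the Burkholder–Davis–Gundy and Gronwall inequalities (see [11, Section 2.5]):
$$\Big\|\sup_{t\le r\le T}|X^{t,\zeta;v}_r-X^{t,\zeta';v'}_r|\Big\|_t\le C\big(|\zeta-\zeta'|+\operatorname{dist}_t(v,v')\big), \tag{3.1}$$
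$$\Big\|\sup_{t\le r\le s}|X^{t,x;v}_r-x|^m\Big\|_t\le C_m(1+|x|)^m(s-t)^{m/2},\qquad x\in\mathbb R^n,\ m\ge1. \tag{3.2}$$

Consider (2.1) with
$$f(r,y,z)=g(r,X_r,y,z,v_r),\qquad S_r=h(r,X_r). \tag{3.3}$$
Let $Y^{t,\zeta;v}$ be the first component of its solution on $[t,T]$ with terminal value $\Phi(X_T)$. The cost and the value function are
$$J(t,x;v)=Y^{t,x;v}_t,\qquad u(t,x)=\operatorname*{ess\,sup}_{v\in\mathcal U}J(t,x;v).$$

Peng's backward semigroup is defined in the same way. Take $\zeta=x$ and $\eta\in L^2(\mathcal F_s)$ with $\eta\ge h(s,X_s)$. Then $G^{t,x;v}_{t,s}[\eta]$ is the value $Y_t$ of the solution of (2.1), (3.3) on $[t,s]$ with terminal value $\eta$.

The next two lemmas contain all that we need from Proposition 2.1.

**Lemma 3.1.** *For all controls, initial states and terminal values as above,*
$$|Y^{t,\zeta;v}_t-Y^{t,\zeta';v'}_t|\le C\big(|\zeta-\zeta'|+\operatorname{dist}_t(v,v')\big), \tag{3.4}$$
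$$G^{t,x;v}_{t,s}[\eta]-G^{t,x;v}_{t,s}[\eta']\le C\|(\eta-\eta')^+\|_t . \tag{3.5}$$

**Proof.** For (3.4), apply Proposition 2.1 in both directions. The terminal values and the obstacles differ by at most $L\sup_r|X_r-X'_r|$, and $|\rho_r|\le L(|X_r-X'_r|+|v_r-v'_r|)$. Now use (3.1). Inequality (3.5) is the case $f=f'$, $S=S'$ of the proposition. ∎

For a polynomial $\varphi(t,x)$ and $a\in U$, put
$$\Theta\varphi(t,x,a)=\partial_t\varphi+\tfrac12\operatorname{Tr}(\sigma\sigma^TD^2\varphi)+\langle b,D\varphi\rangle+g(t,x,\varphi,D\varphi\,\sigma,a),$$
where $b$ and $\sigma$ are evaluated at $(t,x,a)$.

**Lemma 3.2.** *Let $\varphi$ be a polynomial, $X=X^{t,x;v}$ and $\theta_r=\Theta\varphi(r,X_r,v_r)$. Then*
$$G^{t,x;v}_{t,s}[\eta]-\varphi(t,x)\le C\Big\|(\eta-\varphi(s,X_s))^++\sup_{t\le r\le s}(h-\varphi)^+(r,X_r)+\int_t^s\theta_r^+dr\Big\|_t, \tag{3.6}$$
$$\varphi(t,x)-G^{t,x;v}_{t,s}[\eta]\le C\Big\|(\varphi(s,X_s)-\eta)^++\int_t^s\theta_r^-dr\Big\|_t . \tag{3.7}$$

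**Proof.** Let $f,S$ be as in (3.3), and set
$$Y'_r=\varphi(r,X_r),\qquad Z'_r=D\varphi(r,X_r)\,\sigma(r,X_r,v_r),\qquad K'=0 .$$
By Itô's formula, this triple solves (2.1) for the data $\big(Y'_s,\ f-\theta,\ \min(S,Y')\big)$. The required integrability follows from (3.2). Apply Proposition 2.1 in both directions. There is no obstacle term in (3.7) because $\min(S,Y')\le S$. ∎

Taking $\varphi=0$, $s=T$ and $\eta=\Phi(X_T)$, and using (3.2), we obtain
$$|J(t,x;v)|\le C(1+|x|). \tag{3.8}$$

**Proposition 3.3.** *The function $u$ is deterministic, and*
$$|u(t,x)|\le C(1+|x|),\qquad |u(t,x)-u(t,x')|\le C|x-x'|,\qquad u\ge h,\qquad u(T,\cdot)=\Phi. \tag{3.9}$$
*Moreover, for every $\zeta\in L^2(\mathcal F_t;\mathbb R^n)$:*

(a) *$Y^{t,\zeta;v}_t\le u(t,\zeta)$ for all $v\in\mathcal U$;*

(b) *for each $\varepsilon>0$ there is $v\in\mathcal U$ with $Y^{t,\zeta;v}_t\ge u(t,\zeta)-\varepsilon$.*

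**Proof.** Let $(\mathcal F^t_r)_{r\ge t}$ be the augmented filtration of $W_r-W_t$. Let $\mathcal U^t$ be the set of controls that are predictable for this filtration on $(t,T]$. For $\alpha\in\mathcal U^t$ and a deterministic initial state, both the forward and the backward equation can be solved in $(\mathcal F^t_r)$. By uniqueness, $J(t,x;\alpha)$ is therefore a constant. Put
$$\bar u(t,x)=\sup_{\alpha\in\mathcal U^t}J(t,x;\alpha).$$
This function satisfies (3.9), by (3.8), (3.4) and (2.1). It suffices to prove (a) and (b) with $\bar u$ in place of $u$, since the case $\zeta=x$ then gives $u=\bar u$.

Suppose that $v$ agrees with some $\alpha\in\mathcal U^t$ on $(t,T]\times A$, where $A\in\mathcal F_t$. Then $\operatorname{dist}_t(v,\alpha)=0$ on $A$. Hence (3.4) gives $|Y^{t,\zeta;v}_t-J(t,x;\alpha)|\le C|\zeta-x|$ on $A$, simultaneously for all rational $x$. Since $J(t,\cdot\,;\alpha)$ is continuous,
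$$Y^{t,\zeta;v}_t=J(t,x;\alpha)\big|_{x=\zeta}\quad\text{on }A. \tag{3.10}$$

(a) By (3.10), the claim holds if $v=\sum_j1_{A_j}\alpha_j$ on $(t,T]$, where $(A_j)$ is a finite $\mathcal F_t$-partition and $\alpha_j\in\mathcal U^t$. By (3.4), it remains to check that such controls are dense in $\mathcal U$ for the norm of $L^2((t,T]\times\Omega)$.

Since $\mathcal F_r=\mathcal F_t\vee\mathcal F^t_r$, the predictable $\sigma$-field on $(t,T]\times\Omega$ is generated by the sets $(r,T]\times(A\cap B)$ with $r\ge t$, $A\in\mathcal F_t$ and $B\in\mathcal F^t_r$. So every control is an $L^2$-limit of $U$-valued functions of finitely many indicators of such sets. Each of these functions has the required form, for the partition generated by the events $A$ involved.

(b) The open sets $O_\alpha=\{x:J(t,x;\alpha)>\bar u(t,x)-\varepsilon\}$, $\alpha\in\mathcal U^t$, cover $\mathbb R^n$. Choose a countable subcover $(O_{\alpha_j})$. Let $A_j\in\mathcal F_t$ be the event that $j$ is the first index with $\zeta\in O_{\alpha_j}$. Take $v=\sum_j1_{A_j}\alpha_j$ on $(t,T]$ and apply (3.10). ∎

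**Theorem 3.4 (Dynamic programming principle).** *Under (H1)–(H3), for $0\le t<s\le T$ and $x\in\mathbb R^n$,*
$$u(t,x)=\operatorname*{ess\,sup}_{v\in\mathcal U}G^{t,x;v}_{t,s}\big[u(s,X^{t,x;v}_s)\big].$$

**Proof.** The right side is well defined by (3.9). Fix $v$, and write $G=G^{t,x;v}_{t,s}$ and $\zeta=X^{t,x;v}_s$. If $v'\in\mathcal U$ agrees with $v$ up to time $s$, uniqueness for the forward and backward equations gives
$$J(t,x;v')=G\big[Y^{s,\zeta;v'}_s\big].$$
For $v'=v$, Proposition 3.3(a) and (3.5) yield $J(t,x;v)\le G[u(s,\zeta)]$. Next choose $v'$ on $(s,T]$ by Proposition 3.3(b). Then (3.5) yields
$$G[u(s,\zeta)]\le J(t,x;v')+C\varepsilon\le u(t,x)+C\varepsilon .$$
Thus $J(t,x;v)\le G[u(s,\zeta)]\le u(t,x)$. Take the essential supremum over $v$. ∎

**Proposition 3.5.** *The function $u$ is continuous on $[0,T]\times\mathbb R^n$.*

**Proof.** Let $t<s$. Apply Lemma 3.2 with $\eta=u(s,X_s)$ and the constant $\varphi=u(s,x)$. By (3.9),
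$$|\eta-\varphi|\le C|X_s-x|,\qquad |\theta_r|\le C(1+|x|+|X_r-x|),$$
$$h(r,X_r)-\varphi\le L|X_r-x|+|h(r,x)-h(s,x)|.$$
Theorem 3.4 and (3.2) now give
$$|u(t,x)-u(s,x)|\le C(1+|x|)(s-t)^{1/2}+C\sup_{t\le r\le s}|h(r,x)-h(s,x)|.$$
Together with the Lipschitz bound in (3.9), this proves the claim. ∎

## 4. The value function as the viscosity solution of the HJB obstacle problem

For $q\in\mathbb R^n$ and a symmetric $n\times n$ matrix $Q$, put
$$H(t,x,y,q,Q)=\max_{a\in U}\Big\{\tfrac12\operatorname{Tr}(\sigma\sigma^TQ)+\langle b,q\rangle+g(t,x,y,q\sigma,a)\Big\},$$
where $b$ and $\sigma$ are evaluated at $(t,x,a)$. The function $H$ is continuous because $U$ is compact. The obstacle problem is
$$\min\big\{w-h,\ -\partial_tw-H(t,x,w,Dw,D^2w)\big\}=0,\qquad w(T,\cdot)=\Phi. \tag{4.1}$$

As in [5], the superjet $\mathcal P^{2,+}w(t,x)$ is the set of $(p,q,Q)$ such that
$$w(r,y)\le w(t,x)+p(r-t)+\langle q,y-x\rangle+\tfrac12\langle Q(y-x),y-x\rangle+o(|r-t|+|y-x|^2)$$
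as $(r,y)\to(t,x)$. The subjet $\mathcal P^{2,-}w(t,x)$ is defined by the reverse inequality.

**Definition 4.1.** A function $w\in C([0,T]\times\mathbb R^n)$ is a *viscosity subsolution* of (4.1) if $w(T,\cdot)\le\Phi$ and
$$\min\big\{(w-h)(t,x),\ -p-H(t,x,w(t,x),q,Q)\big\}\le0$$
for all $(t,x)\in(0,T)\times\mathbb R^n$ and $(p,q,Q)\in\mathcal P^{2,+}w(t,x)$. It is a *viscosity supersolution* if both inequalities are reversed and $\mathcal P^{2,-}$ replaces $\mathcal P^{2,+}$. It is a *viscosity solution* if it has both properties.

**Theorem 4.2.** *Under (H1)–(H3), the value function $u$ is a viscosity solution of (4.1).*

**Proof.** We know that $u$ is continuous, $u\ge h$ and $u(T,\cdot)=\Phi$. Let $0<t<T$ and $(p,q,Q)\in\mathcal P^{2,\pm}u(t,x)$. According to the sign, we have to exclude the following cases:

$(+)$ $\quad u(t,x)>h(t,x)$ and $p+H(t,x,u(t,x),q,Q)<0$;

$(-)$ $\quad p+H(t,x,u(t,x),q,Q)>0$.

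Suppose that the relevant case occurs. Choose $\varepsilon>0$ so that its strict inequality for $p+H$ still holds at $(p\pm2\varepsilon,\,q,\,Q\pm2\varepsilon I)$. For $\delta\ge0$, define the polynomial
$$\begin{aligned}\varphi_\delta(r,y)={}&u(t,x)+p(r-t)+\langle q,y-x\rangle+\tfrac12\langle Q(y-x),y-x\rangle\\&\pm\big(2\varepsilon(r-t)-\varepsilon\delta+\varepsilon|y-x|^2+M|y-x|^4\big).\end{aligned}$$
We can fix $M$ so that, for all small $\delta$,
$$\pm(\varphi_\delta-u)(t+\delta,\cdot)\ge0\ \text{ on }\mathbb R^n,\qquad \pm(u-\varphi_\delta)(t,x)=\varepsilon\delta. \tag{4.2}$$
Indeed, the inequality holds in a fixed ball around $x$ by the definition of the jet. Outside that ball it holds for large $M$, because $u$ has linear growth.

In case $(+)$, we have $\Theta\varphi_0(t,x,a)<0$ for all $a\in U$, and we put
$$R_\delta(r,y)=(h-\varphi_\delta)^+(r,y)+\max_{a\in U}(\Theta\varphi_\delta)^+(r,y,a).$$
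In case $(-)$, we choose $a_0\in U$ with $\Theta\varphi_0(t,x,a_0)>0$, and we put
$$R_\delta(r,y)=(\Theta\varphi_\delta)^-(r,y,a_0).$$

In the rest of this proof, constants may depend on anything except $\delta$, $(r,y)$ and the control. In both cases, continuity shows that $R_\delta(r,y)=0$ for $(\delta,r,y)$ near $(0,t,x)$. The linear growth of the coefficients gives $R_\delta(r,y)\le C(1+|y-x|^4)$. Hence, for small $\delta$, we have $R_\delta(r,y)\le C|y-x|^4$ on $[t,t+\delta]\times\mathbb R^n$. By (3.2),
$$\Big\|\sup_{t\le r\le t+\delta}R_\delta(r,X^{t,x;v}_r)\Big\|_t\le C\delta^2\qquad\text{for all }v\in\mathcal U .$$

Apply Lemma 3.2 with $\varphi=\varphi_\delta$, $s=t+\delta$ and $\eta=u(s,X^{t,x;v}_s)$. In case $(+)$, use (3.6) for every $v$. In case $(-)$, use (3.7) for $v\equiv a_0$. The terminal term vanishes by (4.2). Theorem 3.4 therefore gives, in both cases,
$$\varepsilon\delta=\pm(u-\varphi_\delta)(t,x)\le C\delta^2 .$$
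This is false for small $\delta>0$. ∎

For uniqueness we use the Crandall–Ishii lemma [5, Theorem 8.3], stated here for two continuous functions and with time reversed. The closed jets $\overline{\mathcal P}^{2,\pm}w(t,x)$ consist of limits of jets at points tending to $(t,x)$. By continuity, the inequalities of Definition 4.1 extend to them.

**Lemma 4.3 (Crandall–Ishii).** *Let $w_1,w_2$ be continuous and let $\phi$ be smooth. Suppose that $w_1(t,x)-w_2(t,y)-\phi(t,x,y)$ attains its maximum over $(0,T)\times\mathbb R^{2n}$ at $(\hat t,\hat x,\hat y)$. Assume that, whenever $(q,Q)$ ranges over a bounded set, $p$ is bounded below over the superjets $(p,q,Q)$ of $w_1$ in a fixed neighbourhood of $(\hat t,\hat x)$, and bounded above over the subjets of $w_2$ in a fixed neighbourhood of $(\hat t,\hat y)$. Then for every $\gamma>0$ there exist*
$$(p_1,D_x\phi,Q_1)\in\overline{\mathcal P}^{2,+}w_1(\hat t,\hat x),\qquad(p_2,-D_y\phi,Q_2)\in\overline{\mathcal P}^{2,-}w_2(\hat t,\hat y)$$
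*such that*
$$p_1-p_2=\partial_t\phi,\qquad\begin{pmatrix}Q_1&0\\0&-Q_2\end{pmatrix}\le D^2\phi+\gamma(D^2\phi)^2 .$$
*Here $D^2$ is the Hessian in $(x,y)$, and all derivatives are taken at $(\hat t,\hat x,\hat y)$.*

**Theorem 4.4.** *Assume (H1)–(H3). Let $w_1$ be a viscosity subsolution and $w_2$ a viscosity supersolution of (4.1), both continuous and of polynomial growth in $x$, uniformly in $t$. Then $w_1\le w_2$. In particular, $u$ is the only viscosity solution of (4.1) in this class.*

**Proof.** Choose an integer $m\ge1$ such that $|w_i(t,x)|/(1+|x|^m)$ is bounded for $i=1,2$. For $\varepsilon>0$, put
$$\psi(x,y)=\varepsilon^{-2}|x-y|^2+(1+|x|^2+|y|^2)^m,$$
$$\bar b=\begin{pmatrix}b(t,x,a)\\ b(t,y,a)\end{pmatrix},\qquad\bar\sigma=\begin{pmatrix}\sigma(t,x,a)\\ \sigma(t,y,a)\end{pmatrix}.$$
There is a constant $C_0$, independent of $\varepsilon,t,x,y,a$, such that
$$\tfrac12\operatorname{Tr}(\bar\sigma\bar\sigma^TD^2\psi)+\langle\bar b,D\psi\rangle+L|D\psi\,\bar\sigma|+L\psi\le C_0\psi. \tag{4.3}$$
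It is enough to check this for each summand of $\psi$. For the first summand $\psi_1$, the three derivative terms are at most $L^2\psi_1$, $2L\psi_1$ and $2L^2\psi_1$, by (H2). For the second, each derivative lowers the order of growth by one, while $\bar b$ and $\bar\sigma$ grow at most linearly.

Let $\lambda=T(C_0+1)$ and
$$\mu=\sup_{[0,T]\times\mathbb R^{2n}}\Big(\frac tT\Big)^{\lambda}\,\frac{w_1(t,x)-w_2(t,y)}{\psi(x,y)} .$$
We claim that $\mu\le L\varepsilon$. Since neither $\lambda$ nor $\psi(x,x)$ depends on $\varepsilon$, taking $y=x$ and letting $\varepsilon\to0$ then gives $w_1\le w_2$ for $t>0$. The case $t=0$ follows by continuity.

To prove the claim, we may assume $\mu>0$. The function under the supremum is continuous, vanishes at $t=0$, and tends to zero as $|x|+|y|\to\infty$, uniformly in $t$. So the supremum is attained at some $(\hat t,\hat x,\hat y)$ with $\hat t>0$. Put $\phi=\mu(T/t)^\lambda\psi$. Then
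$$w_1(t,x)-w_2(t,y)\le\phi(t,x,y)\quad\text{for }t>0,\qquad\text{with equality at }(\hat t,\hat x,\hat y).$$
We have $\mu\psi\le\phi$ and $|x-y|\le\varepsilon\psi$ everywhere. The claim will therefore follow from
$$\phi(\hat t,\hat x,\hat y)\le L|\hat x-\hat y|. \tag{4.4}$$
From now on, $\phi$ and its derivatives are evaluated at $(\hat t,\hat x,\hat y)$.

If $\hat t=T$, then $\phi\le\Phi(\hat x)-\Phi(\hat y)$. If $w_1(\hat t,\hat x)\le h(\hat t,\hat x)$, then $\phi\le h(\hat t,\hat x)-h(\hat t,\hat y)$, because $w_2\ge h$. In both cases (4.4) follows from (H2).

Otherwise $\hat t<T$ and $w_1>h$ near $(\hat t,\hat x)$. The superjets of $w_1$ near that point satisfy $p\ge-H$, and all subjets of $w_2$ satisfy $p\le-H$. Hence Lemma 4.3 applies, and
$$\begin{aligned}(C_0+1)\phi&\le\frac{\lambda}{\hat t}\,\phi=-\partial_t\phi=p_2-p_1\\
&\le H\big(\hat t,\hat x,w_1(\hat t,\hat x),D_x\phi,Q_1\big)-H\big(\hat t,\hat y,w_2(\hat t,\hat y),-D_y\phi,Q_2\big)\\
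&\le\max_{a\in U}\Big\{\tfrac12\operatorname{Tr}(\bar\sigma\bar\sigma^TD^2\phi)+\langle\bar b,D\phi\rangle+L|D\phi\,\bar\sigma|+L\phi\Big\}+L|\hat x-\hat y|+O(\gamma)\\
&\le C_0\phi+L|\hat x-\hat y|+O(\gamma).\end{aligned}$$
The third line uses the matrix inequality of Lemma 4.3 and the Lipschitz property of $g$: for a given $a$, the arguments of $g$ in the two Hamiltonians differ by $\hat x-\hat y$, $\phi$ and $D\phi\,\bar\sigma$. The last line is (4.3) multiplied by $\mu(T/\hat t)^\lambda$. Letting $\gamma\to0$ proves (4.4), and hence $w_1\le w_2$.

Finally, $u$ is a viscosity solution of linear growth, by Theorem 4.2 and (3.9). Comparison in both directions shows that it is the only one of polynomial growth. ∎

## Appendix

**Proof of Proposition 2.1.** Put $\Delta Y=Y-Y'$ and $\Delta Z=Z-Z'$. Define
$$c_r=\frac{f(r,Y_r,Z_r)-f(r,Y'_r,Z_r)}{\Delta Y_r},\qquad\beta_r=\frac{f(r,Y'_r,Z_r)-f(r,Y'_r,Z'_r)}{|\Delta Z_r|^2}\,\Delta Z_r,$$
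with the value $0$ where the denominator vanishes. These processes are predictable and bounded by $L$, and
$$f(r,Y_r,Z_r)-f'(r,Y'_r,Z'_r)=c_r\Delta Y_r+\langle\beta_r,\Delta Z_r\rangle+\rho_r .$$

Let $\Gamma>0$ solve $d\Gamma_r=\Gamma_r(c_r\,dr+\beta_r\,dW_r)$ with $\Gamma_t=1$, and put $\Gamma^*=\sup_{t\le r\le s}\Gamma_r$. Doob's inequality gives $\|\Gamma^*\|_t\le2e^{(L+L^2/2)T}$. By Itô's formula,
$$d(\Gamma_r\Delta Y_r)=\Gamma_r(-\rho_r\,dr-dK_r+dK'_r)+\Gamma_r(\Delta Z_r+\Delta Y_r\beta_r)\,dW_r .$$
The stochastic integral is a martingale. Indeed, the square root of its quadratic variation is at most $\Gamma^*\big(\int_t^s|\Delta Z_r+\Delta Y_r\beta_r|^2dr\big)^{1/2}$, which is integrable.

Let $\tau=\inf\{r\in[t,s]:Y_r=S_r\}\wedge s$. Since $Y>S$ on $[t,\tau)$ and $K$ is continuous, (2.1) gives $K_\tau=0$. As $K'$ is nondecreasing,
$$\Delta Y_t\le\mathbb E_t\Big[\Gamma_\tau\Delta Y_\tau+\int_t^\tau\Gamma_r\rho_r\,dr\Big]\le\mathbb E_t\Big[\Gamma^*\Big((\Delta Y_\tau)^++\int_t^s\rho_r^+\,dr\Big)\Big].$$
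On $\{\tau=s\}$ we have $\Delta Y_\tau=\xi-\xi'$. On $\{\tau<s\}$ we have $\Delta Y_\tau=S_\tau-Y'_\tau\le S_\tau-S'_\tau$. The conditional Cauchy–Schwarz inequality completes the proof. ∎
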